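# Design-based Inference for Complex Experiments without Higher-Order Design Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies variance estimation and confidence intervals under general experimental designs, with or without interference. The theorem of Chang (2023) on the optimal generalized regression estimator restricts the row sums of the design matrix, the inverse joint assignment probabilities, and a fourth-order design tensor. It also takes a critical value as given. We show that valid inference requires only one condition on the design: a bounded largest eigenvalue. We construct a variance estimator and a critical value with finite-sample guarantees under every design, and we show in what sense they cannot be lowered. For variance bounds with bounded absolute row sums, and somewhat more generally, we give a necessary and sufficient condition for the existence of any consistent estimator.

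**Keywords:** Randomized Experiments, Variance Bounds, Regression Adjustment, Expected Shortfall.

## 1. Introduction

In design-based theory, point estimation is governed by one number: the largest eigenvalue $\sigma_{\max}(\Omega)$ of the covariance matrix of the inverse-probability-weighted (IPW) assignment indicators. Existing results on inference ask for much more. The central result of Chang (2023, Theorem 7), on the optimal generalized regression (Opt-GR) estimator, assumes

$$
|||\Omega|||_1=O(1),\qquad \sigma_{\max}(\widetilde\Omega/\mathbf p)=O(1),\qquad \sigma_{\max}\big((\widetilde\Omega\otimes\widetilde\Omega)\circ\mathbf S\big)=o(n). \tag{1}
$$

Here $|||\cdot|||_1$ is the largest absolute row sum, $\widetilde\Omega$ is a variance bound matrix, $\mathbf p$ holds the joint assignment probabilities, and $\mathbf S$ is a tensor of fourth-order assignment moments. The theorem also needs a standard error of order $n^{-1/2}$ and a valid critical value. When no central limit theorem (CLT) is available, the fallback is Chebyshev's value, 4.47 at the 5% level.

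This paper improves the theorem in three ways.

First, we construct a *spectral variance estimator* that does not divide by joint probabilities. Under every design, the reported standard error is at least the true one, up to an explicit remainder (Theorem 1). With it, inference for the Opt-GR estimator is valid when all of (1) is replaced by $\sigma_{\max}(\Omega)=O(1)$. The standard error need only be large relative to $n^{-3/4}$ (Theorem 5).

Second, we determine when a given variance bound can be estimated consistently by any method (Theorem 2). The result covers every bound with bounded absolute row sums, including the Aronow–Samii bound in the setting of Chang's theorem. For these bounds the criterion is strictly weaker than (1). Conditional positivity suffices, with no decay of fourth-order correlations (Corollary 1). The criterion can fail, so a general theory has to be one-sided.

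Third, we give a data-driven critical value that needs no CLT. It is the expected shortfall of a resampling distribution (Theorem 3). In a balanced two-arm design with a normal resampling distribution, the 95% interval uses 2.34 standard errors in place of 4.47. For one-sided inference, no smaller continuous function of the resampling distribution is valid (Theorem 4).

### 1.1 Literature Review

The design matrix and the design tensor are due to Middleton (2021). Variance bounds for general designs are developed by Aronow and Samii (2017), Harshaw, Middleton and Sävje (2021), Harshaw, Sävje and Wang (2022), and Klosin and Roth (2026). The usual approach is to make an estimator conservative in expectation and then give conditions under which it concentrates. Our estimator need not concentrate, and our consistency criterion concerns all estimators. Recent work on optimal adjustment, such as Yu, Zhao and Liu (2026), treats particular designs. The minimax theory of Kandiros, Harshaw and Sävje (2026) concerns point estimation.

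Our estimator minimizes over a one-parameter family whose endpoints have precedents. One endpoint is a largest-eigenvalue bound of the kind that Kandiros, Pipis, Daskalakis and Harshaw (2024) combine with Chebyshev's inequality. In balanced two-arm designs, the other is Fisher's sharp-null variance, which Ding (2017) compares with Neyman's under complete randomization. The minimization is a spectral analogue of the trimming bounds of Horowitz and Manski (1995).

Sävje, Aronow and Hudgens (2021) show that Chebyshev's inequality can be sharp under interference. The resampling methods of Wu and Ding (2021) and Imbens and Menzel (2021) rest on CLTs. Expected shortfall as a convex upper bound on a quantile is standard (Rockafellar and Uryasev, 2002).

The proofs borrow least favorable Gaussian priors (Pinsker, 1980) and the conditioning argument of Montanari (2008) and Barak, Raghavendra and Steurer (2011). The counterexamples use bent functions (Rothaus, 1976) and are in the spirit of Janson (1988).

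Section 2 gives the setup and Section 3 an example. Section 4 treats variance estimation and inference. Section 5 treats the Opt-GR estimator. Proofs are in the appendices.

## 2. Setup and Notations

There are $n$ units and $k$ arms. The potential outcomes $y_i(a)$ are fixed. The indicator $D_{ai}$ equals one when unit $i$ receives arm $a$, and $\pi_{ai}=\mathrm E D_{ai}>0$. The design is known. Under interference, an arm is a value of a correctly specified exposure mapping. The target is $\mu=n^{-1}\sum_{a,i}c_ay_i(a)$ for a fixed vector $c$.

### 2.1 Notation

Index the pairs $(a,i)$ by $j\in[N]$. Arms that play no role may be dropped, so $N\le kn$. Let $D$ and $\pi$ be the diagonal matrices of indicators and probabilities, and define

$$
W_j=D_j/\pi_j-1,\qquad \Omega=\operatorname{Var}(W),\qquad \Gamma=\pi^{1/2}\Omega\pi^{1/2},\qquad \gamma=\sigma_{\max}(\Gamma).
$$

We write $\circ$ for the entrywise product, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $m_4(z)=n^{-1}\sum_jz_j^4$. Functions of symmetric matrices act on eigenvalues.

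The linearized error of an estimator and its variance have the form

$$
X=n^{-1}W'z,\qquad s^2=n^{-2}z'\Omega z,
$$

where $z$ is a fixed vector. For the IPW estimator, $z_{ai}=c_ay_i(a)$. Until Section 5, we treat $Dz$ as observed. Put

$$
\zeta=\pi^{-1}Dz=z+z\circ W,\qquad \varepsilon_n=\frac{\gamma}{n}\max_j\frac{|z_j|}{\pi_j}.
$$

A design is *balanced* if $k=2$ and every $\pi_j=1/2$; we then take $c=(-1,1)$. Let $Z_i=D_{2i}-D_{1i}$ and $\Sigma=\operatorname{Var}(Z)$, and let $Y$ be the vector of observed outcomes. In this case $W=(-Z',Z')'$, and the IPW error is $X=n^{-1}Z'(y(1)+y(2))$.

### 2.2 Asymptotic Schemes

Limits are taken along sequences of populations and designs with $k$ fixed. The populations need not be nested. The letter $C$ denotes constants that do not depend on $n$.

**Assumption 1.** There is a constant $K$ with $\sigma_{\max}(\Omega)\le K$ for all $n$.

Since $\Omega_{jj}=1/\pi_j-1$, this gives $\pi_j\ge1/(1+K)$. It also gives $\gamma\le K$. Theorems 1 and 3 do not use Assumption 1.

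## 3. An Example: Randomizing over Designs

Some experiments first draw a design and then an assignment, as in Ugander and Yin (2023). A simple scheme of this kind already violates (1).

**Example 1.** Group the units in pairs. A fair coin selects $r\in\{r_0,r_1\}$, where $r_0\ne r_1$ and $\bar r=(r_0+r_1)/2\ne0$. Given $r$, the pairs are independent, each $Z_i$ is a fair sign, and the correlation within a pair is $r$. With the Aronow–Samii bound, the first two conditions in (1) hold.

Let treatment have no effect, and let the outcomes in each pair be $1$ and $-1$. Then $ns^2=4(1-\bar r)$, and the bound is exact. In Chang's variance estimator, each unit contributes a diagonal term $4$. It also contributes $-4\bar r/(1+\bar r)$ if its partner is in the same arm, and $-4\bar r/(1-\bar r)$ otherwise. Hence $n$ times the estimator converges to the random limit

$$
4(1-\bar r)+\frac{4\bar r^2(r-\bar r)}{1-\bar r^2}.
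$$

This is below the true value with probability one half. For a coin toss between matched pairs ($r_0=-1$) and Bernoulli assignment ($r_1=0$), the true value is $6$ and the limit is $16/3$ or $20/3$. The estimator defined next gives exactly $6$.

## 4. Variance Estimation and Inference

### 4.1 The spectral variance estimator

**Definition 1.** For $\lambda\in[0,\gamma]$, let

$$
\widehat s^{\,2}(\lambda)=\frac1{n^2}\Big\{\lambda\|\zeta\|^2+\zeta'\pi^{-1/2}(\Gamma-\lambda I)_+\pi^{-1/2}\zeta\Big\}.
$$

The *spectral variance estimator* is $\widehat s^{\,2}=\min_{\lambda\in[0,\gamma]}\widehat s^{\,2}(\lambda)$.

It is nonnegative and is computed from one eigendecomposition.

**Theorem 1.** For every design, every $n$ and every $z$,

$$
\mathrm E\big[(s-\widehat s)_+^2\big]\le9\varepsilon_n^2,\qquad
\mathrm E\,\widehat s^{\,2}\le\frac1{n^2}\min\big\{z'(\Omega+\Omega\circ\Omega)z,\ \gamma\,z'\pi^{-1}z\big\}.
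$$

The tensor in (1) is used to control the part of a variance estimator that is quadratic in $W$. In Definition 1 this part is nonnegative, so it cannot cause underestimation. The remaining random part is linear in $W$ and is controlled by $\Omega$.

**Remark 1.** Suppose that $z_j/\pi_j$ is bounded and $s^2$ is of order $\sigma_{\max}(\Omega)/n$. Then $\varepsilon_n/s\to0$ whenever $\sigma_{\max}(\Omega)=o(n)$. This is the full range in which Chang's Theorem 1 gives consistent point estimation.

**Remark 2.** Under independent assignment of units, $\gamma\le1$. So $\widehat s^{\,2}$ is at most the Neyman-type estimator $n^{-2}\sum_jD_jz_j^2/\pi_j^2$. For the IPW estimator in a balanced design, $n^2\widehat s^{\,2}(\lambda)=4Y'\{\lambda I+(\Sigma-\lambda I)_+\}Y$. Hence $\widehat s^{\,2}=4Y'\Sigma Y/n^2$, which is exact when treatment has no effect.

### 4.2 When can a variance bound be estimated consistently?

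Let $\widetilde\Omega$ be a symmetric matrix, such as a variance bound matrix. Write $Q(z)=n^{-1}z'\widetilde\Omega z$ and

$$
\tau_n(\delta)^2=\max_j\sum_{l\ne j}\widetilde\Omega_{jl}^2\,1\{|\widetilde\Omega_{jl}|<\delta\}.
$$

**Assumption 2.** The spectral norm of $\widetilde\Omega$ is at most $K$, and $\lim_{\delta\to0}\limsup_n\tau_n(\delta)=0$.

This holds if $|||\widetilde\Omega|||_1=O(1)$, because $\tau_n(\delta)^2\le\delta|||\widetilde\Omega|||_1$. In particular, it holds for the Aronow–Samii bound when $|||\Omega|||_1=O(1)$.

**Definition 2.** Let $H_\delta$ be the set of pairs $e=\{j,l\}$ with $j\ne l$ and $|\widetilde\Omega_{jl}|\ge\delta$. Write $D_e=D_jD_l$. *Pair weights* are functions $w_e(D)$, $e\in H_\delta$, that vanish when $D_e=0$. The *pair complexity* $\rho_n(\delta)$ is given by

$$
\rho_n(\delta)^2=\frac1n\min_w\ \sigma_{\max}\big(\mathrm E[(w-1)(w-1)']\big),
$$

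and is zero if $H_\delta$ is empty.

Let $\widetilde\Omega^{<}$ be $\widetilde\Omega$ with its diagonal and its entries on $H_\delta$ set to zero. With minimizing weights $w$, define

$$
\widehat Q_\delta(z)=\frac1n\Big\{\sum_j\widetilde\Omega_{jj}z_j^2\frac{D_j}{\pi_j}+2\sum_{e=\{j,l\}\in H_\delta}w_e\widetilde\Omega_{jl}z_jz_l+\zeta'\widetilde\Omega^{<}\zeta\Big\}.
$$

**Theorem 2.** Under Assumptions 1 and 2, the following are equivalent.

(i) Some estimator based on $(D,Dz)$ is consistent for $Q(z)$, uniformly over $z\in\{-1,0,1\}^N$.

(ii) $\rho_n(\delta)\to0$ for every $\delta>0$.

(iii) For some sequence $\delta_n$ that depends only on the designs and on $\widetilde\Omega$,

$$
\sup_{m_4(z)\le1}\mathrm E\big|\widehat Q_{\delta_n}(z)-Q(z)\big|\to0 .
$$

For an identified bound, Chang's conditions imply (i) by his Theorem 3, and hence they imply (ii). Definition 2 is a convex program, but it can be very large. The next result replaces it with a positivity condition. Its proof uses inverse conditional probabilities as weights.

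**Corollary 1.** Let Assumptions 1 and 2 hold. Suppose that for each $\delta>0$ there is $p_\delta>0$ such that, for each fixed $m\ge0$,

$$
\max_{e_1,\dots,e_m\in H_\delta}\mathrm E\,\#\big\{e\in H_\delta:\ \mathrm P(D_e=1\mid D_{e_1},\dots,D_{e_m})<p_\delta\big\}=o(n).
$$

Then (i)–(iii) hold.

In Example 1, the corollary applies when $|r_0|,|r_1|<1$. The bound is then consistently estimable, although Chang's estimator is inconsistent. If $r_0=-1$, then with probability one half no pair is observed in the same arm. In that case (ii) fails, and no consistent estimator exists.

The next example shows that the condition on $\tau_n$ cannot be dropped. It also shows why Definition 1 minimizes over $\lambda$.

**Example 2.** Index $n=4^r$ units by $x\in\mathbb F_2^{2r}$. Let $\chi_l(x)=(-1)^{l\cdot x}$ and $b(l)=(-1)^{l_1l_2+\dots+l_{2r-1}l_{2r}}$. Draw $J$ with probability proportional to $2+b(J)$, and set $Z=\pm\chi_J$ with an independent fair sign. The target is the mean of arm 2, and we keep only its coordinates, so $W=Z$.

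The matrix $\Omega$ has eigenvectors $\chi_l$ and eigenvalues $a_l=1+b(l)/2+o(1)$. Its off-diagonal entries are $O(n^{-1/2})$, because $|\sum_lb(l)\chi_l(x)|=\sqrt n$ for every $x$. So (ii) holds with $\widetilde\Omega=\Omega$.

Now draw $z$ uniformly from $\{\pm\chi_l\}$. The vector $z\circ Z=\pm\chi_{l+J}$ is equally likely and gives the same data. The two candidates for $ns^2$ are $a_l$ and $a_{l+J}$. When $J\ne0$, they differ by $1+o(1)$ for half of all $l$, so (i) fails. Moreover, when $J\ne0$,

$$
n\widehat s^{\,2}=\min_\lambda\big\{2\lambda+(a_l-2\lambda)_++(a_{l+J}-2\lambda)_+\big\}=\max(a_l,a_{l+J}).
$$

The estimator reports exactly the larger of two indistinguishable variances. Neither endpoint, $\lambda=0$ or $\lambda=\gamma$, does so in general.

### 4.3 Inference

For a random variable $T$ with distribution $F$, the *expected shortfall* at level $\alpha\in(0,1)$ is

$$
\operatorname{ES}_\alpha(T)=\frac1\alpha\int_{1-\alpha}^1F^{-1}(t)\,dt=\max\{\mathrm E[\psi T]:\ 0\le\psi\le1/\alpha,\ \mathrm E\psi=1\}. \tag{2}
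$$

It is at least the $(1-\alpha)$-quantile, so $\mathrm P(T>\operatorname{ES}_\alpha(T))\le\alpha$.

**Definition 3.** Let $W^*$ come from an independent draw of the design. The *resampling distribution* is the law of $n^{-1}W^{*\prime}\zeta$ given the data. Fix $h(x)=|x|$, $x$ or $-x$. For a vector $u$, let

$$
\mathcal E_\alpha(u)=\operatorname{ES}_\alpha\big(h(n^{-1}W^{*\prime}u)\big),
$$

computed over $W^*$ with $u$ held fixed.

The proposed critical value is $\mathcal E_\alpha(\zeta)$. Like $\Omega$, it can be computed to any precision by redrawing assignments, and we treat it as exact.

**Theorem 3.** For every design, every $n$ and every $z$,

$$
\mathrm E\big[(\mathcal E_\alpha(z)-\mathcal E_\alpha(\zeta))_+^2\big]\le\varepsilon_n^2/\alpha .
$$

Hence, for every $\delta>0$,

$$
\mathrm P\Big(h(X)>\mathcal E_\alpha(\zeta)+\frac{\varepsilon_n}{\sqrt{\alpha\delta}}\Big)\le\alpha+\delta .
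$$

With a known bound on the outcomes, this gives a finite-sample confidence interval around the IPW estimator under any design.

### 4.4 Sharpness

Both results in this section concern the IPW estimator in balanced designs. There the resampling distribution $\widehat{\mathcal L}$ is the law of $2Z^{*\prime}Y/n$, and its standard deviation is $\widehat s$. Let $\mathcal L_y$ be the law of $X$ in population $y$.

**Proposition 1.** Fix any balanced design and any real functional $\Psi$ of distributions. Suppose that an estimator $T$ satisfies $\mathrm P(T<\Psi(\mathcal L_y)-\eta)\le\delta$ for all $y\in[-1,1]^{2n}$. Take any such $y$, and exchange the two potential outcomes of each unit independently with probability one half. Then, over the exchanges and the assignment,

$$
\mathrm P\big(T<\Psi(\widehat{\mathcal L})-\eta\big)\le\delta .
$$

Thus, in every balanced design, no conservative standard error is materially smaller than $\widehat s$ on most of these populations. This is compatible with Aronow, Green and Lee (2014), whose gains require the two arms to have different marginal distributions.

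For critical values, Proposition 1 leaves a gap between the resampling quantile and the expected shortfall. The next theorem closes it for one-sided rules based on the resampling distribution. Let $\widehat F$ be the law of $2Z^{*\prime}Y/\sqrt n$ given the data.

**Theorem 4.** Let $F$ have mean zero and a finite fourth moment. Let $\kappa$ be a functional of distributions that is upper semicontinuous at $F$ in the Wasserstein-2 distance. Suppose that $\kappa(F)<\operatorname{ES}_\alpha(F)$. Then, along a sequence of sample sizes, there are balanced designs with $|||\Omega|||_1=O(1)$ and outcomes with bounded fourth moments such that

$$
\liminf_n\mathrm P\big(\sqrt nX>\kappa(\widehat F)\big)>\alpha .
$$

For the standard normal law and $\alpha=0.025$, the expected shortfall is about 2.34. So even a resampling distribution that converges to the normal law does not justify the value 1.96.

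## 5. Model-Assisted Estimators

We now let $y$ and $f(\theta)$ denote the vectors with entries $c_ay_i(a)$ and $c_af^a(x_i,\theta)$. Here $x_i$ are covariates and $f^a$ are imputation functions. Let $z(\theta)=y-f(\theta)$. Chang's population and sample criteria are

$$
L(\theta)=\tfrac1n\{f(\theta)-2y\}'\Omega f(\theta),\qquad
\widehat L(\theta)=\tfrac1n\{f(\theta)-2\pi^{-1}Dy\}'\Omega f(\theta).
$$

**Algorithm 1** (Opt-GR estimator and confidence interval).

1. Compute $\widehat\theta\in\arg\min_{\theta\in\Theta}\widehat L(\theta)$ and $\widehat\zeta=\pi^{-1}Dz(\widehat\theta)$.
2. Compute the Opt-GR estimator $\widehat\mu=n^{-1}\sum_j\{f_j(\widehat\theta)+\widehat\zeta_j\}$.
3. Compute $\widehat s$ from Definition 1, with $\widehat\zeta$ in place of $\zeta$.
4. With $h(x)=|x|$, a constant $q$ (by default $\alpha^{-1/2}$) and a margin $\eta_n$, set
$$
\widehat r=\min\{q\widehat s,\ \mathcal E_\alpha(\widehat\zeta)\}+\eta_n\widehat s .
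$$
5. Report $[\widehat\mu-\widehat r,\ \widehat\mu+\widehat r]$.

**Assumption 3.** The set $\Theta$ is a fixed compact subset of a Euclidean space. For all large $n$ and all $\theta,\theta'\in\Theta$:

(i) $m_4(y)\le C$, $m_4(f(\theta))\le C$ and $\|f(\theta)-f(\theta')\|\le C\sqrt n\|\theta-\theta'\|$.

(ii) $L(\theta)-L(\theta_n)\ge C^{-1}\|\theta-\theta_n\|^2$, where $\theta_n$ minimizes $L$.

(iii) The first and second partial derivative vectors of $f$ at $\theta_n$ have norms at most $C\sqrt n$. Within a fixed distance of $\theta_n$, the remainder of the second-order Taylor expansion has norm at most $C\sqrt n\|\theta-\theta_n\|^3$.

These conditions follow from the moment, identification and smoothness assumptions of Chang's Theorem 7. The remainder bound in (iii) comes from integrating his expansion of the first derivative.

Define $X$ and $s$ with $z=z(\theta_n)$.

**Theorem 5.** Let Assumptions 1 and 3 hold, and let $n^{3/4}s\to\infty$.

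(i) $\widehat\mu-\mu=X+O_p(n^{-3/4})=X+o_p(s)$.

(ii) (Optimality) $s^2=\min_{\theta\in\Theta}n^{-2}z(\theta)'\Omega z(\theta)$.

(iii) (Variance estimation) $(1-\widehat s/s)_+=o_p(1)$ and $\widehat s=O(n^{-1/2})$. If Assumption 2 and condition (ii) of Theorem 2 also hold, there are nonrandom finite sets $\Theta_n\subset\Theta$ such that

$$
\widehat Q_{\delta_n}(z(\widetilde\theta))-Q(z(\theta_n))=o_p(1),
$$

where $\widetilde\theta$ is a point of $\Theta_n$ nearest to $\widehat\theta$.

(iv) (Inference) Let $\eta_nn^{3/4}s\to\infty$. Let $q=\alpha^{-1/2}$, or let $q>0$ be any constant with $\limsup_n\mathrm P(|X|>qs)\le\alpha$. Then

$$
\limsup_n\mathrm P(|\widehat\mu-\mu|>\widehat r)\le\alpha .
$$

**Remark 3.** If $ns^2$ is bounded below, as in Chang's theorem, any $\eta_n\to0$ with $n^{1/4}\eta_n\to\infty$ is allowed. For the claims about $\widehat s$ and $\widehat r$, the proof uses only (i), $m_4(z)=O(1)$ and $\|\widehat\zeta-\zeta\|=O_p(n^{1/4})$. The coverage guarantee therefore extends to any estimator with these properties.

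**Remark 4.** The minimum in step 4 needs no multiplicity correction, because each term conservatively estimates a nonrandom critical value. For the same reason, with a fixed margin $\eta_n=\eta>0$, one may add $q$ times the square root of any ratio-consistent variance bound estimator to the minimum. Where Chang's theorem applies, the resulting interval is no longer than his, apart from the margin.

**Remark 5.** The optimality results in Section 4.4 concern balanced designs. With small assignment probabilities, $\zeta$ is noisy, and the minimum in step 4 may select $q\widehat s$. We do not claim that the interval is shortest in that case.

## Appendix A. Auxiliary Lemmas

Put $v=\pi^{-1/2}z$, $\Delta=v\circ W$ and $M=\max_j|z_j|/\pi_j$. Then

$$
n^2s^2=v'\Gamma v,\qquad \pi^{-1/2}\zeta=v+\Delta,\qquad \|\zeta\|^2=\|v\|^2+v'\Delta . \tag{3}
$$

The last identity uses $D_j^2=D_j$.

**Lemma 1.** For every nonrandom vector $u$, $\mathrm E(u'\Delta)^2\le\gamma M^2\|u\|^2$.

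*Proof.* We have $\Omega\preceq\gamma\pi^{-1}$. Hence $(u\circ v)'\Omega(u\circ v)\le\gamma\sum_ju_j^2z_j^2/\pi_j^2$. ∎

For a set $H$ of pairs, define $\rho(H)$ as in Definition 2, with $H$ in place of $H_\delta$. Equivalently,

$$
\rho(H)^2=\min_w\max_{\|\xi\|^2\le n}\mathrm E\Big(\frac1n\sum_{e\in H}(w_e-1)\xi_e\Big)^2. \tag{4}
$$

The minimum is attained, since $D$ has finite support and the objective is coercive. By Minkowski's inequality, $\rho$ is subadditive over disjoint sets.

**Lemma 2.** There is a centered Gaussian vector $\xi\in\mathbb R^H$, independent of $D$, with $\mathrm E\|\xi\|^2\le n$ and the following property. Let $V$ be the conditional variance of $\bar\xi=n^{-1}\sum_e\xi_e$ given $D$ and $(\xi_e:D_e=1)$. Then $\mathrm EV=\rho(H)^2$ and $V\le|H|/n$.

*Proof.* We have

$$
\rho(H)^2=\min_w\ \max_{\Lambda\succeq0,\ \operatorname{tr}\Lambda\le n}\ n^{-2}\,\mathrm E[(w-1)'\Lambda(w-1)].
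$$

The objective is continuous, convex in $w$ and linear in $\Lambda$. Both sets are convex, and the set of $\Lambda$ is compact. Under these conditions the minimum and maximum may be exchanged (Sion, 1958).

For $\xi\sim N(0,\Lambda)$, the objective equals $\mathrm E(n^{-1}w'\xi-\bar\xi)^2$. Gaussian conditional means are linear, so its minimum over $w$ is $\mathrm EV$. Choose a maximizing $\Lambda$. Finally, $V\le\operatorname{Var}(\bar\xi)\le|H|/n$. ∎

## Appendix B. Proofs for the Results in Section 4

### B.1 Proof of Theorem 1

The second inequality follows by taking expectations at $\lambda=0$ and $\lambda=\gamma$. For the first, we may assume $s>0$. Let

$$
B_\lambda=(\Gamma-\lambda I)_+,\qquad R_\lambda^2=\lambda\|v\|^2+v'B_\lambda v .
$$

Since $\lambda I+B_\lambda\succeq\Gamma$, we have $R_\lambda\ge\max\{ns,\sqrt\lambda\|v\|\}$. By (3) and $\Delta'B_\lambda\Delta\ge0$,

$$
n^2\widehat s^{\,2}(\lambda)\ge R_\lambda^2-\lambda|v'\Delta|-2|v'B_\lambda\Delta| .
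$$

Let $P_t$ project onto the eigenvectors of $\Gamma$ with eigenvalue above $t$. Then $B_\lambda=\int_\lambda^\gamma P_t\,dt$. For $R>0$ and $x\ge0$, we have $\sqrt{(R^2-x)_+}\ge R-x/R$. Therefore, for all $\lambda$ at once,

$$
n\widehat s(\lambda)\ge ns-\sqrt\gamma\,\frac{|v'\Delta|}{\|v\|}-\frac2{ns}\int_0^\gamma|v'P_t\Delta|\,dt .
$$

By Lemma 1, the first subtracted term has $L^2$ norm at most $\gamma M$. By Minkowski's inequality, Lemma 1 and Cauchy–Schwarz, the second has $L^2$ norm at most

$$
\frac{2\sqrt\gamma M}{ns}\int_0^\gamma\|P_tv\|\,dt\le\frac{2\gamma M}{ns}\Big(\int_0^\gamma v'P_tv\,dt\Big)^{1/2}=2\gamma M .
$$

Thus $(s-\widehat s)_+$ has $L^2$ norm at most $3\gamma M/n=3\varepsilon_n$. ∎

### B.2 Proof of Theorem 2

Each row of $\widetilde\Omega$ has squared norm at most $K^2$. Hence the graph with edge set $H_\delta$ has degrees at most $K^2/\delta^2$. The absolute row sums of the entries on $H_\delta$ are at most $K^2/\delta$. So $\widetilde\Omega^<$ has spectral norm at most $2K+K^2/\delta$.

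*(ii) implies (iii).* Let $m_4(z)\le1$ and $\delta\le1$. Then $\|z\|^2\le Cn$ and $\max_jz_j^2\le\sqrt n$. The error $\widehat Q_\delta-Q$ has four parts.

1. The diagonal part $n^{-1}\sum_j\widetilde\Omega_{jj}z_j^2W_j$ has second moment at most $K^3/n$.

2. The part on $H_\delta$ has second moment at most
$$
\frac{4\rho_n(\delta)^2}{n}\sum_{j<l}\widetilde\Omega_{jl}^2z_j^2z_l^2\le2K^2\rho_n(\delta)^2 ,
$$
where we used $2z_j^2z_l^2\le z_j^4+z_l^4$.

3. The part $2n^{-1}W'(z\circ\widetilde\Omega^<z)$ has second moment at most
$$
4Kn^{-2}\max_jz_j^2\,\|\widetilde\Omega^<z\|^2\le C\delta^{-2}n^{-1/2}.
$$

4. The remaining part is $n^{-1}W'AW$, with $A=\widetilde\Omega^<\circ zz'$. Here $\|A\|_F^2\le n\tau_n(\delta)^2$, so
$$
\mathrm E|W'AW|\le(\mathrm E\|W\|^2)^{1/2}(\mathrm E\|AW\|^2)^{1/2}\le K\sqrt N\,\|A\|_F\le Cn\tau_n(\delta).
$$

Together,

$$
\mathrm E|\widehat Q_\delta-Q|\le C\{\rho_n(\delta)+\tau_n(\delta)+\delta^{-1}n^{-1/4}\}.
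$$

Choose $\delta_n\in(0,1]$ to minimize the right side to within $1/n$. By (ii) and Assumption 2, the resulting bound tends to zero.

*(iii) implies (i).* Both $\widehat Q_\delta$ and $Q$ are quadratic in $z$, and $m_4(z)\le k$ on $\{-1,0,1\}^N$.

*(i) implies (ii).* Let $T$ be the estimator in (i). Since $|Q|\le kK$ on $\{-1,0,1\}^N$, we may truncate $T$ to this range. Then $\mathrm E|T-Q|\to0$ uniformly.

Fix $\delta$. Greedy edge coloring splits $H_\delta$ into at most $2K^2/\delta^2$ matchings. By subadditivity, it suffices to prove $\rho(H)\to0$ for any sequence of matchings $H\subset H_\delta$.

Take $\xi$ from Lemma 2. Fix $R>0$, and let $\xi_e^R$ be $\xi_e$ truncated to $[-R,R]$. Put $\bar\xi^R=n^{-1}\sum_e\xi_e^R$. Then

$$
\mathrm E|\bar\xi-\bar\xi^R|\le\frac{\mathrm E\|\xi\|^2}{nR}\le\frac1R .
$$

Given $\xi$, and independently of $D$, draw independent signs $\sigma_e$ and $\omega_e$ for each $e=\{j,l\}\in H$. Let $\sigma_e$ be fair, and let $\omega_e$ have mean $\delta\xi_e^R/(R\widetilde\Omega_{jl})\in[-1,1]$. Set $z_j=\sigma_e$ and $z_l=\sigma_e\omega_e$, and set all other coordinates to zero. Then

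$$
Q(z)=Q_0+\frac{2\delta}{R}\bar\xi^R+U,\qquad \mathrm EU^2\le Cn^{-2}\|\widetilde\Omega\|_F^2=O(n^{-1}),
$$

where $Q_0$ is the nonrandom diagonal contribution. Indeed, $U$ consists of the centered $\omega_e$ and of terms in the products $\sigma_e\sigma_{e'}$. Distinct products are orthogonal, and each collects at most four entries above the diagonal of $\widetilde\Omega$. Hence $T'=R(T-Q_0)/(2\delta)$ satisfies

$$
\mathrm E|T'-\bar\xi|\le1/R+o(1).
$$

If only one coordinate of a pair is observed, its value is a fair sign, independent of $\xi$ and of the other pairs. So, given $D$ and $(\xi_e:D_e=1)$, the estimator $T'$ is independent of $\bar\xi$, which is normal with variance $V$. A standard normal variable has mean absolute deviation above $3/4$ from every point. Therefore

$$
\tfrac34\,\mathrm E\sqrt V\le1/R+o(1).
$$

Since $R$ is arbitrary and $V$ does not depend on it, $\mathrm E\sqrt V\to0$. Since $V\le k$, we obtain $\rho(H)^2=\mathrm EV\to0$. ∎

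### B.3 Proof of Corollary 1

Fix $\delta$ and $m\ge1$, and assume that $H_\delta$ is nonempty. Draw $e_1,e_2,\dots$ independently and uniformly from $H_\delta$. Let $G_t$ be the conditional covariance matrix of $(D_e)_{e\in H_\delta}$ given $e_1,\dots,e_t$ and their indicators.

Conditioning on one more indicator $D_{e'}$ lowers the expected conditional variance of $D_e$ by $(G_t)_{ee'}^2/(G_t)_{e'e'}$, read as zero when the denominator vanishes. This is at least $4(G_t)_{ee'}^2$. Average over $e$ and $e'$, and sum over $t<m$. The initial variances are at most $1/4$. Hence there are $t<m$ and fixed $e_1,\dots,e_t$ with

$$
\mathrm E\|G_t\|_F^2\le|H_\delta|^2/(16m).
$$

Let $p_e=\mathrm P(D_e=1\mid D_{e_1},\dots,D_{e_t})$. Set $w_e=D_e/p_e$ if $p_e\ge p_\delta$, and $w_e=0$ otherwise. Splitting (4) into conditional variance and squared conditional bias gives

$$
\rho_n(\delta)^2\le\frac{|H_\delta|}{4np_\delta^2\sqrt m}+\frac1n\mathrm E\,\#\{e:p_e<p_\delta\}.
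$$

Here $|H_\delta|=O(n)$. Let $n\to\infty$ and then $m\to\infty$. ∎

### B.4 Proof of Theorem 3

Let $\psi$ attain the maximum in (2) for $T=h(n^{-1}W^{*\prime}z)$. We may take $\psi$ to be a function of $W^*$. Let $\phi=\psi\operatorname{sign}(W^{*\prime}z)$, $\psi$ or $-\psi$, according to the choice of $h$. Then $\mathrm E\phi^2\le1/\alpha$. For every fixed $u$,

$$
n\mathcal E_\alpha(u)\ge\mathrm E[\phi W^*]'u,
$$

with equality at $u=z$.

Put $g=\pi^{1/2}\mathrm E[\phi W^*]$, a nonrandom vector. For a unit vector $a$, Cauchy–Schwarz gives $(a'g)^2\le\mathrm E\phi^2\cdot a'\Gamma a$. Hence $\|g\|^2\le\gamma/\alpha$. By (3),

$$
n\mathcal E_\alpha(\zeta)\ge g'(v+\Delta)=n\mathcal E_\alpha(z)+g'\Delta .
$$

Lemma 1 gives $\mathrm E(g'\Delta)^2\le\gamma^2M^2/\alpha$, which proves the first claim. The second follows from Markov's inequality and $\mathrm P(h(X)>\mathcal E_\alpha(z))\le\alpha$. ∎

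### B.5 Proof of Proposition 1

After the exchanges, the conditional law of $Y$ given the assignment does not depend on the assignment. So the two are independent. Given $Y$, the data therefore have the same law as in the population whose two potential outcome vectors both equal $Y$. In that population $X=2Z'Y/n$, whose law is $\widehat{\mathcal L}$. Apply the hypothesis to that population and average over $Y$. ∎

### B.6 Proof of Theorem 4

By continuity, choose $\beta\in(\alpha,1)$ with $\operatorname{ES}_\beta(F)>\kappa(F)$. Let $U$ be uniform on $(0,1)$. Put $B=0$ if $U>1-\beta$, and $B=1$ otherwise. Let $t_a=\mathrm E[F^{-1}(U)\mid B=a]$, and let $F_a$ be the law of $F^{-1}(U)-t_a$ given $B=a$. Then $t_0=\operatorname{ES}_\beta(F)$ and $\mathrm Et_B=0$. Each $F_a$ has mean zero and a finite fourth moment.

*The design.* Let $m=2^r$ be large and $n=3m-2$. Draw $B$ as above.

The first group has $m$ units. Given $B$, round $(m+t_B\sqrt m)/2$ at random to an adjacent integer, preserving its mean. Treat a uniformly chosen subset of that size. In this group,

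$$
m^{-1/2}\sum_iZ_i=t_B+O(m^{-1/2}).
$$

By exchangeability, each $Z_i$ has mean zero, and the covariances between distinct units are $O(1/m)$.

The second group is indexed by $(b,x)\in\mathbb F_2\times(\mathbb F_2^r\setminus\{0\})$. Draw $J$ uniformly from $\mathbb F_2^r$, independently of everything else, and set $Z_{b,x}=(-1)^{bB+J\cdot x}$. These signs have mean zero. They are uncorrelated with the first group, and with each other when their $x$ differ. Thus the design is balanced and $|||\Omega|||_1=O(1)$.

*The outcomes.* In the first group, let both potential outcomes equal $\frac12\sqrt{n/m}$. In the second, let $y(2)=d$ and $y(1)=-d$, where

$$
d_{b,x}=\frac{\sqrt n}{4m}\sum_{a\in\mathbb F_2}\sum_{l\in\mathbb F_2^r}g_{a,l}(-1)^{ab+l\cdot x}.
$$

If the $g_{a,l}$ are drawn independently from $F_a$, then $\mathrm Ed_{b,x}^4\le C$. By Markov's inequality and the law of large numbers, we can fix their values so that two properties hold. First, $m_4(d)=O(1)$. Second, the empirical law of $(g_{a,l})_l$ converges to $F_a$ in the Wasserstein-2 distance. In particular, its mean $\bar g_a$ tends to zero.

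*The resampling distribution.* In the second group, $Y=Z\circ d$. Orthogonality of characters gives

$$
\frac2{\sqrt n}\sum_{b,\ x\ne0}Z^*_{b,x}Z_{b,x}d_{b,x}=g_{B+B^*,\,J+J^*}-\bar g_{B+B^*}.
$$

On the event $B=0$, the law $\widehat F$ is therefore that of $t_{B^*}+g_{B^*,\,J+J^*}$, up to a uniformly vanishing error. Since $J+J^*$ is uniform and independent of $B^*$, we have $\widehat F\to F$ uniformly on this event.

The second group contributes nothing to $X$. So on the same event,

$$
\sqrt nX=t_0+o(1)>\kappa(\widehat F)
$$

for large $n$, by upper semicontinuity. The event has probability $\beta>\alpha$. ∎

## Appendix C. Proof of Theorem 5

*Rate of $\widehat\theta$.* Let $\ell(g)=n^{-1}(y\circ W)'\Omega g$, so that $\widehat L(\theta)-L(\theta)=-2\ell(f(\theta))$. The entries of $W$ are bounded by Assumption 1. Hence, for every vector $g$,

$$
|\ell(g)|+|n^{-1}W'g|\le Cn^{-1/2}\|g\|. \tag{5}
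$$

If $g$ is nonrandom and $\|g\|\le C\sqrt n$, then

$$
\mathrm E\,\ell(g)^2\le Kn^{-2}\max_jy_j^2\,\|\Omega g\|^2=O(n^{-1/2}),\qquad \mathrm E(n^{-1}W'g)^2=O(n^{-1}). \tag{6}
$$

By (5), (6) and Assumption 3(i), the map $\theta\mapsto\ell(f(\theta))$ is uniformly Lipschitz and pointwise $o_p(1)$. By compactness, it is uniformly $o_p(1)$.

Put $t=\|\widehat\theta-\theta_n\|$. Since $\widehat L(\widehat\theta)\le\widehat L(\theta_n)$, Assumption 3(ii) gives

$$
C^{-1}t^2\le2\ell\big(f(\widehat\theta)-f(\theta_n)\big).
$$

Hence $t=o_p(1)$. Now expand $f$ to second order. Apply (6) to the derivative vectors and (5) to the remainder. With probability tending to one,

$$
C^{-1}t^2\le O_p(n^{-1/4})(t+t^2)+Ct^3 .
$$

It follows that $t=O_p(n^{-1/4})$.

*Parts (i) and (ii).* We have $\widehat\mu-\mu=n^{-1}W'z(\widehat\theta)$. The same expansion gives

$$
\widehat\mu-\mu-X=O_p(n^{-1/2})(t+t^2)+O(t^3)=O_p(n^{-3/4}).
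$$

This proves (i). Part (ii) holds because $L(\theta)$ and $n^{-1}z(\theta)'\Omega z(\theta)$ differ by a constant.

*Part (iii).* As a function of $\zeta$, each $\widehat s(\lambda)$ is a seminorm bounded by $C\|\zeta\|/n$, uniformly in $\lambda$. So their minimum is Lipschitz with constant $C/n$. By (2) and Cauchy–Schwarz, $\mathcal E_\alpha$ is Lipschitz with constant $\sqrt{K/\alpha}/n$. Moreover,

$$
\|\widehat\zeta\|\le C\sqrt n,\qquad \|\widehat\zeta-\zeta\|\le C\sqrt n\,t=O_p(n^{1/4}),\qquad \varepsilon_n=O(n^{-3/4}).
$$

Theorems 1 and 3 therefore give

$$
(s-\widehat s)_+=O_p(n^{-3/4}),\qquad \big(\mathcal E_\alpha(z)-\mathcal E_\alpha(\widehat\zeta)\big)_+=O_p(n^{-3/4}). \tag{7}
$$

The two claims about $\widehat s$ follow.

For the consistency claim, let

$$
b_n=\sup_{\theta\in\Theta}\mathrm E\big|\widehat Q_{\delta_n}(z(\theta))-Q(z(\theta))\big|.
$$

By Theorem 2 and Assumption 3(i), $b_n$ is bounded by a null sequence that does not depend on the outcomes. Choose nets $\Theta_n$ whose mesh tends to zero so slowly that $|\Theta_n|b_n\to0$. Then the largest error over $\Theta_n$ is $o_p(1)$. The map $\theta\mapsto Q(z(\theta))$ is uniformly Lipschitz, and $\widetilde\theta-\theta_n=o_p(1)$. The claim follows.

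*Part (iv).* Let $r_n=\min\{qs,\mathcal E_\alpha(z)\}$. Both terms are nonrandom, so

$$
\mathrm P(|X|>r_n)=\max\big\{\mathrm P(|X|>qs),\ \mathrm P(|X|>\mathcal E_\alpha(z))\big\}\le\alpha+o(1).
$$

For $q=\alpha^{-1/2}$, this uses Chebyshev's inequality. By (7),

$$
\widehat r\ge r_n+\eta_ns\{1-o_p(1)\}-O_p(n^{-3/4}).
$$

By (i), $|\widehat\mu-\mu|\le|X|+O_p(n^{-3/4})$. Since $\eta_nn^{3/4}s\to\infty$, the event $|\widehat\mu-\mu|>\widehat r$ implies $|X|>r_n$, outside an event of vanishing probability. ∎
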